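# A Chernoff–Savage theorem in GARCH models: every convex quasi-likelihood is dominated by an R-estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear models, the Chernoff–Savage theorem provides an R-estimator that is never less efficient than its Gaussian counterpart. Simulations have suggested the same for GARCH models. We show that no fixed score function in the existing classes of GARCH R-estimators has this property, and we construct scores that do. They solve a strictly concave program in the ordered residuals and require no density estimate or tuning constant. The resulting estimator is asymptotically at least as accurate as the Gaussian quasi-maximum likelihood estimator, even if the errors have no density. It is strictly more accurate unless the squared errors are gamma distributed, in which case the Gaussian estimator is already a maximum likelihood estimator. The scale-free parameters are estimated at the root-$n$ rate under $2+\delta$ error moments. The same construction improves on any regular convex quasi-likelihood, including the Laplace and Student ones, and on convex M-estimators in regression. Applied to least squares, it returns the normal scores.

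*Keywords:* R-estimation, Chernoff–Savage theorem, Quasi-maximum likelihood, Asymptotic relative efficiency.

*JEL classification:* C13, C14, C22.

## 1 Introduction

### 1.1 Efficiency of estimation based on ranks

Let $X_1,\dots,X_n$ be returns from the GARCH($p,q$) model
$$X_t=\sigma_t\epsilon_t,\qquad \sigma_t^2=\omega_0+\sum_{i=1}^p\alpha_{0i}X_{t-i}^2+\sum_{j=1}^q\beta_{0j}\sigma_{t-j}^2,\tag{1.1}$$
where the $\epsilon_t$ are i.i.d. copies of $\epsilon$ and $E\epsilon^2=1$. The asymptotic covariance matrix of the Gaussian quasi-maximum likelihood estimator (QMLE) is proportional to $E\epsilon^4-1$, so the estimator deteriorates as the tails become heavier.

Andrews (2012) proposed R-estimators that rank the squared residuals, and Liu and Mukherjee (2019) proposed estimators that multiply each residual by a score of its rank. The strongest argument for ranks in linear models is the theorem of Chernoff and Savage (1958): normal scores are never less efficient than the Gaussian procedure, and are more efficient at every non-Gaussian law. Analogues are known for ARMA models (Hallin, 1994) and for the shape of an elliptical law (Paindaveine, 2006). Liu and Mukherjee observed similar behaviour in their simulations and attributed it to the same phenomenon.

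Two classical results stand in the way of such a theorem for volatility. The normal scores test for scale can be less efficient than the $F$-test (Klotz, 1962; Raghavachari, 1965). More fundamentally, Mikulski (1963) showed that, under regularity conditions, the normal law is the only reference law whose optimal rank test always matches the corresponding parametric test. After taking logarithms, (1.1) is a location model, and its reference law is that of $\log\chi^2_1$.

There are other ways to improve on the Gaussian QMLE. Non-Gaussian quasi-likelihoods were studied by Berkes and Horváth (2004), Mukherjee (2008), Francq et al. (2011) and Fan et al. (2014). Each of them gains at some error laws and loses at others. The adaptive estimators of Drost and Klaassen (1997) are efficient at densities with finite Fisher information, but need a smoothed estimate of the logarithmic derivative of the density. In regression, the optimal convex loss of Feng et al. (2024) and the optimal rank scores of Tu et al. (2026) also depend on the density. The appeal of the Chernoff–Savage theorem is that it needs no such estimate.

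We avoid Mikulski's obstruction by letting the scores depend on the order statistics of the residuals. The closest earlier result is due to Scholz (1974). For a fixed regular reference law, he showed that the efficient R-estimator never has a larger asymptotic variance than the efficient L-estimator. It is also known that an M-estimator behaves like an L-estimator whose weights depend on the true law (Jaeckel, 1971). Our new step is to solve for the reference law at which these weights would be efficient. The comparison then follows from a Cauchy–Schwarz argument in the tradition of Gastwirth and Wolff (1968) and Scholz.

The paper makes three contributions. First, to every convex quasi-likelihood satisfying a mild regularity condition we attach rank scores that dominate it, and we find the cases of equality. Second, we derive the limit theory of the resulting GARCH estimator, whose scores are random and possibly unbounded. The domination holds in quadratic loss with no assumption of a density, and for the whole covariance matrix under a condition weaker than finite Fisher information. Third, we show that fixed scores cannot achieve this.

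### 1.2 A motivating example

Suppose that $\epsilon^2$ has the gamma density $g_a$ with mean one and shape $a$. Normal errors correspond to $a=1/2$. The Gaussian QMLE is a maximum likelihood estimator for every $a$ (see Francq and Zakoïan, 2006), so a competitor that never loses must be efficient at all these laws.

Let $h$ be the quantile function of $\epsilon^2$. The efficient rank score is $\varphi=\sqrt a\,(h-1)$, and its form changes with $a$. However, $\int_x^\infty(y-1)g_a(y)\,dy=xg_a(x)/a$. All these scores therefore solve the equation
$$\dot\varphi(u)\int_u^1\varphi(v)\,dv=h(u),\qquad\int_0^1\varphi(u)\,du=0,\tag{1.2}$$
which involves neither $a$ nor a density. We propose to use (1.2) whatever the error law may be.

For instance, let $\epsilon^2$ be proportional to $T(T-1)$, where $P(T>x)=x^{-5}$ for $x\ge1$. The solution of (1.2) is then a multiple of $(1-u)^{-1/5}-5/4$. The variance factor of the QMLE is $E\epsilon^4-1=8.6$. By (2.7) below, that of the R-estimator is
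$$\frac{\operatorname{Var}T}{[E\{T(T-1)/(2T-1)\}]^2}=\frac{5/48}{(335/12-40\log2)^2}\approx2.86 .$$

### 1.3 Outline of the paper

Section 2 constructs the estimators and gives their asymptotic distributions and efficiency. Section 3 treats confidence regions, Section 4 treats regression, and Section 5 concludes. The limit theory is proved in the Appendix.

## 2 The R-estimator attached to a quasi-likelihood

*Notation.* Dots denote derivatives and primes denote transposes. We write $z_{(1)}\le\dots\le z_{(n)}$ for the ordered coordinates of $z\in\mathbb R^n$, and $\|b\|_\Sigma^2=b'\Sigma b$. A term is $u_P(1)$ if it tends to zero in probability uniformly over bounded sets of $b$. The constant $C$ may change between occurrences.

### 2.1 Quasi-likelihoods and their rank scores

For $\theta=(\omega,\alpha',\beta')'$, let $v_t(\theta)$ be the stationary solution of $v_t=\omega+\sum\alpha_iX_{t-i}^2+\sum\beta_jv_{t-j}$. Let $\hat v_t(\theta)$ be the same function with $X_s$ replaced by zero for $s\le0$. A *convex quasi-likelihood* estimator minimizes
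$$\sum_{t=1}^n\Lambda\{\log X_t^2-\log\hat v_t(\theta)\},$$
where $\Lambda$ is convex with derivative $\psi$. The Gaussian QMLE has $\psi(y)=e^y-1$.

**Assumption (A1).** The process is the nonanticipative, strictly stationary solution of (1.1). All components of $\theta_0$ are positive, and the polynomials $\sum\alpha_{0i}z^i$ and $1-\sum\beta_{0j}z^j$ are coprime. The variable $\epsilon^2$ is nondegenerate and $P(\epsilon=0)=0$.

**Assumption (A2).** The function $\psi$ is an indefinite integral of a Borel function $\dot\psi\ge0$. For some $c_\psi>0$, the variable $Y=\log(\epsilon^2/c_\psi)$ satisfies $E\psi(Y)=0$ and $\kappa:=E\dot\psi(Y)>0$, and $\dot\psi$ is almost surely continuous at $Y$. For some $\delta>0$ and every $A>0$,
$$E\sup_{|x|<A}\dot\psi(Y+x)^{1+\delta}<\infty .$$

For the Gaussian QMLE, $c_\psi=1$, and (A2) says only that $\epsilon$ has a moment of order greater than two.

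The quasi-likelihood estimates $\theta_\psi=(c_\psi\omega_0,c_\psi\alpha_0',\beta_0')'$. Its asymptotic covariance matrix (Berkes and Horváth, 2004; Francq and Zakoïan, 2004; Mukherjee, 2008) is $V_\psi J^{-1}$, where
$$V_\psi=E\psi^2(Y)/\kappa^2,\qquad J=E\{\dot v_t(\theta_\psi)\dot v_t'(\theta_\psi)/v_t^2(\theta_\psi)\}.\tag{2.1}$$
This is the benchmark to be improved. Let $F$ and $Q$ be the distribution and quantile functions of $Y$, and put
$$h(u)=\dot\psi\{Q(u)\}.\tag{2.2}$$
In the Gaussian case $h$ is the quantile function of $\epsilon^2$, as in Section 1.2.

**Proposition 2.1.** *Let $h\ge0$ be any integrable function on $(0,1)$ with $\int h>0$. There is exactly one nondecreasing, locally absolutely continuous $\varphi\in L^2(0,1)$ that satisfies (1.2) almost everywhere. Moreover $\int\varphi^2=\int h$. If $\tilde\varphi$ is the solution for $\tilde h$, then*
$$\|\varphi-\tilde\varphi\|_2\le\|h^{1/2}-\tilde h^{1/2}\|_2 .\tag{2.3}$$

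In the Gaussian case, the right side of (2.3) is the quadratic Wasserstein distance between two laws of $|\epsilon|$. This is why no smoothing is needed.

From now on $\varphi$ is the solution for (2.2). We write
$$K(u)=\int_u^1\varphi,\qquad w=\dot\varphi=h/K .$$
The function $K$ is concave, positive on $(0,1)$ and zero at both ends.

### 2.2 One-step R-estimators and their asymptotic distributions

Ranks do not change with the scale, so we first estimate $\vartheta=(\alpha'/\omega,\beta')'$. This parameter has the same value $\vartheta_0$ at $\theta_0$ and at $\theta_\psi$. Put $\ell_t(\vartheta)=\log v_t(1,\vartheta)$ and $\hat\ell_t(\vartheta)=\log\hat v_t(1,\vartheta)$. Then
$$\log X_t^2=m_0+\ell_t(\vartheta_0)+Y_t,\qquad m_0=\log(c_\psi\omega_0),\quad Y_t=\log(\epsilon_t^2/c_\psi).$$
Let $d_t=\dot\ell_t(\vartheta_0)$, $\mu=Ed_t$ and $\Sigma=\operatorname{Var}d_t$.

**Assumption (A3).** An initial estimator satisfies $\sqrt n(\bar\vartheta_n-\vartheta_0)=O_P(1)$.

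If $E\epsilon^4<\infty$, the Gaussian QMLE qualifies under (A1) alone (Francq and Zakoïan, 2004). Otherwise one may use the Laplace QMLE, which needs two moments and a mild bound on $P(\epsilon^2\le x)$ near zero (Berkes and Horváth, 2004, Example 2.2).

Let $m_n(\vartheta)$ be a root $m$ of $\sum_t\psi\{\log X_t^2-\hat\ell_t(\vartheta)-m\}=0$. Define
$$\bar Y_t=\log X_t^2-\hat\ell_t(\bar\vartheta_n)-m_n(\bar\vartheta_n),\qquad\bar d_t=\dot{\hat\ell}_t(\bar\vartheta_n),\qquad h_i=\dot\psi(\bar Y_{(i)}).$$
The *scores* $a_1\le\dots\le a_n$ are the unique maximizer of
$$\sum_{i=1}^{n-1}h_i\log(a_{i+1}-a_i)-\frac12\sum_{i=1}^na_i^2,\tag{2.4}$$
with $0\log0=0$. Put $\nu_i=a_{i+1}-a_i$ and $k_i=\sum_{j>i}a_j$. Differentiating with respect to a common shift of the $a_i$, and with respect to a rescaling of one gap $\nu_i$, gives
$$\sum a_i=0,\qquad k_i\nu_i=h_i,\qquad\text{and hence}\qquad\sum a_i^2=\sum_{i<n}h_i .\tag{2.5}$$
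This is a discrete form of (1.2).

Let $D(z)=\sum_ia_iz_{(i)}$ be the dispersion function of Jaeckel (1972). The *R-estimator* $\hat\vartheta_n$ is any measurable minimizer of
$$L_n(\vartheta)=D\big(\{\bar Y_t-(\vartheta-\bar\vartheta_n)'\bar d_t\}_{t\le n}\big).\tag{2.6}$$
A minimizer exists because $L_n$ is nonnegative, convex and piecewise linear. Quantities that are undefined on an event of vanishing probability may be given any value there.

The monotone function $Q$ has a finite derivative almost everywhere. With the convention $0/0=0$, define
$$\tau=\int_0^1\frac{w(u)}{\dot Q(u)}\,du\in(0,\infty],\qquad V_R=\frac{\kappa}{\tau^2}.\tag{2.7}$$
After enlarging the probability space if $F$ has atoms, we may write $Y_t=Q(U_t)$, where $U_t$ is uniform and independent of the past. Let
$$N_n=n^{-1/2}\sum_{t=1}^n(d_t-\mu)\varphi(U_t).$$
By the martingale central limit theorem, $N_n\Rightarrow\mathcal N(0,\kappa\Sigma)$. The next condition is used only where it is stated.

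**Assumption (A4).** The law $F$ has a density $f\le C\{F(1-F)\}^{1/2}$.

If $f$ has finite Fisher information $I$, then (A4) holds with $C=\sqrt I$, because $f(y)$ is the covariance of $(\dot f/f)(Y)$ and $1(Y\le y)$. Unlike Andrews (2012) and Liu and Mukherjee (2019), we require neither continuity of the density nor boundedness of the scores. The initial estimator need not be discretized.

**Theorem 2.1.** *Let Assumptions (A1)–(A3) hold.*

*(i) Without further conditions on the error law,*
$$\sqrt n\,\|\hat\vartheta_n-\vartheta_0\|_\Sigma\le\tau^{-1}\|\Sigma^{-1}N_n\|_\Sigma+o_P(1).$$
*The square of the right side converges in law to $V_R\chi^2_{p+q}$.*

*(ii) If (A4) holds, or if $\tau=\infty$, then*
$$\sqrt n(\hat\vartheta_n-\vartheta_0)=\tau^{-1}\Sigma^{-1}N_n+o_P(1)\Rightarrow\mathcal N(0,V_R\Sigma^{-1}).$$

### 2.3 Estimation of the scale

Put $\hat\omega_n=\exp m_n(\hat\vartheta_n)$, and let $\hat\theta_n$ be the parameter determined by $(\hat\omega_n,\hat\vartheta_n)$. In the Gaussian case $\hat\omega_n=n^{-1}\sum X_t^2/\hat v_t(1,\hat\vartheta_n)$. Let $\theta^\circ$ be $\theta_\psi$ with its $\beta$ components replaced by zero.

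**Theorem 2.2.** *Under (A1)–(A3), $\hat\theta_n\to\theta_\psi$ in probability. Suppose also that $E\psi^2(Y)<\infty$.*

*(i) The loss $n(\hat\theta_n-\theta_\psi)'J(\hat\theta_n-\theta_\psi)$ is bounded above by variables converging in law to $V_\psi\chi_1^2+V_R\chi^2_{p+q}$, where the two terms are independent.*

*(ii) If (A4) holds, or if $\tau=\infty$, then $\sqrt n(\hat\theta_n-\theta_\psi)\Rightarrow\mathcal N(0,\Omega)$, where*
$$\Omega=V_\psi\,\theta^\circ\theta^{\circ\prime}+V_R\,(J^{-1}-\theta^\circ\theta^{\circ\prime}).\tag{2.8}$$
*The matrix $J^{-1}-\theta^\circ\theta^{\circ\prime}$ is positive semidefinite and has rank $p+q$.*

Replacing $V_R$ by $V_\psi$ in either limit gives the corresponding limit for the benchmark (2.1). The comparison thus reduces to that of two numbers.

If $E\epsilon^4<\infty$, one may compute the scores from any $\psi$ and use the Gaussian formula for $\hat\omega_n$. The same proof then applies with target $\theta_0$ and with $E\epsilon^4-1$ as the first coefficient in (2.8). The two-stage estimators of Francq et al. (2011) and Fan et al. (2014) have that covariance matrix with $V_\psi$ in place of $V_R$.

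### 2.4 Examples of the score functions

Write $\bar\epsilon_t^{\,2}=\exp\bar Y_t$ for the squared residuals.

**Example 1** (Gaussian). Here $h_i=\bar\epsilon^{\,2}_{(i)}$.

**Example 2** (generalized Gaussian). For $\psi(y)=e^{ry/2}-1$ with $r>0$, the weight $h_i$ is proportional to $|\bar\epsilon|_{(i)}^{\,r}$. Assumption (A2) asks for a moment of order greater than $r$. The Laplace case is $r=1$.

**Example 3** (Student). For $\psi(y)=(d+1)e^y/(d+e^y)-1$, the weight $h_i$ is proportional to $\bar\epsilon_{(i)}^{\,2}/(d+\bar\epsilon_{(i)}^{\,2})^2$. Assumption (A2) always holds.

### 2.5 Computational aspects

**Algorithm 1.**

1. Compute $\bar\vartheta_n$, the residuals $\bar Y_t$ and the gradients $\bar d_t$.
2. Sort the residuals and maximize (2.4).
3. Minimize (2.6) to obtain $\hat\vartheta_n$.
4. Compute $\hat\omega_n$ and $\hat\theta_n$.

The Hessian of (2.4) is tridiagonal, so a Newton step costs $O(n)$ operations. Step 3 is an ordinary rank regression. The constant $\tau$ is not needed.

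### 2.6 Asymptotic relative efficiency

The following is the main inequality. Let $r_\psi$ be the correlation of $\varphi(U_t)$ and $\psi(Y_t)$.

**Theorem 2.3.** *Let $Y$ be any nondegenerate variable satisfying (A2) and $E\psi^2(Y)<\infty$. Then*
$$V_R\le r_\psi^2V_\psi\le V_\psi .\tag{2.9}$$
*If $\dot\psi$ is continuous and positive, then $V_R=V_\psi$ if and only if $Y$ has a density proportional to $e^{-a\Lambda}$ for some $a>0$.*

The inequality has a short proof. For every nondecreasing $\chi\in L^2(0,1)$,
$$\int_0^1\varphi\chi\,du=\int_{(0,1)}K\,d\chi .\tag{2.10}$$
To see this, write $\chi(u)-\chi(1/2)$ as an integral against $d\chi$ and apply Fubini's theorem. Taking $\chi=\psi\circ Q$ and discarding the singular part of $d\chi$ gives
$$\Gamma:=E\{\varphi(U_t)\psi(Y_t)\}\ge\int Kh\dot Q .$$
There is nothing to prove if $\tau=\infty$. Otherwise $\dot Q>0$ almost everywhere on $\{h>0\}$, and
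$$\kappa^2=\Big(\int h\Big)^2\le\int\frac{h}{K\dot Q}\;\int Kh\dot Q\le\tau\Gamma .$$
Since $\int\varphi^2=\kappa$, we obtain $V_R\le\Gamma^2/\kappa^3=r_\psi^2V_\psi$. The case of equality is treated in the Appendix.

At the laws where equality holds, the quasi-likelihood estimator is the maximum likelihood estimator based on the $X_t^2$. Theorems 2.1–2.3 give the following for $\Lambda(y)=e^y-y$.

**Corollary 2.1** (Chernoff–Savage theorem for GARCH). *Let (A1) and (A3) hold, let $\psi(y)=e^y-1$, and suppose that $E|\epsilon|^{2+\delta}<\infty$ for some $\delta>0$. Then $\hat\vartheta_n$ is root-$n$ consistent, $V_R$ is finite, and*
$$V_R\le E\epsilon^4-1,$$
*with equality if and only if $\epsilon^2$ has a gamma law. If $E\epsilon^4<\infty$, the loss of $\hat\theta_n$ in Theorem 2.2(i) is asymptotically stochastically no larger than that of the Gaussian QMLE. If (A4) also holds, then $(E\epsilon^4-1)J^{-1}-\Omega$ is positive semidefinite, and it has rank $p+q$ outside the gamma family.*

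We now turn to fixed scores. Let $\epsilon$ have density $g$, and let $\phi$ be a nonconstant, nondecreasing function on $(0,1)$. The variance factors for $\vartheta$ in Liu and Mukherjee (2019) and Andrews (2012) can be written as
$$V(H)=4\operatorname{Var}H(\epsilon)\Big/\Big\{\int xg(x)\,dH(x)\Big\}^2,$$
with $H(x)=x\phi\{P(\epsilon\le x)\}$ and $H(x)=\phi\{P(\epsilon^2\le x^2)\}$, respectively.

**Proposition 2.2.** *Fix $\phi$ and one of these two classes. Let $\epsilon$ be symmetric, let $\epsilon^2$ have density $g_a$, and suppose that $EH^2(\epsilon)<\infty$. Then $V(H)>E\epsilon^4-1$ for every $a$, with at most one exception.*

For the van der Waerden score of Liu and Mukherjee, the exception is the normal law.

## 3 Confidence regions

The middle term of (2.9) can be estimated directly. Let $\hat\Sigma$ be the sample covariance matrix of the $\bar d_t$, and put
$$\hat\kappa=\frac1n\sum_{i<n}h_i,\qquad\hat V=\hat\kappa^{-3}\Big\{\frac1n\sum_ia_i\psi(\bar Y_{(i)})\Big\}^2,\qquad\hat V_\psi=\hat\kappa^{-2}\,\frac1n\sum_t\psi^2(\bar Y_t).$$
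By (2.5) and the Cauchy–Schwarz inequality, $\hat V\le\hat V_\psi$ in every sample.

**Corollary 3.1.** *Let (A1)–(A3) hold.*

*(i) Suppose that $E\psi^2(Y)<\infty$ and that (A2) holds with $\delta=1$. Then, for every $x>0$,*
$$\liminf_nP\big(n\|\hat\vartheta_n-\vartheta_0\|^2_{\hat\Sigma}\le\hat Vx\big)\ge P(\chi^2_{p+q}\le x).$$

*(ii) Suppose that (A4) holds, fix $b\ne0$, and let*
$$\hat\tau=\{L_n(\hat\vartheta_n+b/\sqrt n)+L_n(\hat\vartheta_n-b/\sqrt n)-2L_n(\hat\vartheta_n)\}/\|b\|^2_{\hat\Sigma}.$$
*Then $\hat\kappa/\hat\tau^2\to V_R$ in probability.*

The ellipsoid in (i) is valid without a density. It is never larger than the Wald ellipsoid of the quasi-likelihood built from $\hat V_\psi$ and $\hat\Sigma$.

## 4 Application to linear regression

Consider the model $Z_t=m_0+\vartheta_0'd_t+Y_t$, where $(d_t,Y_t)$ is stationary and ergodic. Suppose that $Y_t$ is nondegenerate and independent of $d_t$ and the past, and that $d_t$ has all moments and a nonsingular covariance matrix.

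The three facts about GARCH used in the Appendix hold trivially for $\ell_t(\vartheta)=\hat\ell_t(\vartheta)=\vartheta'd_t$. Under (A2) and (A3), Theorems 2.1 and 2.3 and Corollary 3.1 therefore hold with $Z_t$ in place of $\log X_t^2$. Thus a convex M-estimator of the slopes, whose covariance matrix is $V_\psi\Sigma^{-1}$, is dominated by the R-estimator with scores (2.4).

For Huber's function with threshold $k$, the weights are $h_i=1(|\bar Y_{(i)}|<k)$. It suffices that $E\psi(Y)=0$, $P(|Y|<k)>0$ and $P(|Y|=k)=0$. For least squares, $h\equiv1$ and the solution of (1.2) is $\Phi^{-1}$. Theorem 2.3 then reduces to the inequality of Chernoff and Savage.

## 5 Conclusion

The Chernoff–Savage property extends from least squares to general convex quasi-likelihoods. Least squares is special only because its curvature $h$ is constant, so that its scores can be fixed in advance. In GARCH models, the corresponding scores improve on the Gaussian QMLE at every error law covered by Corollary 2.1 outside the gamma family.

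As in the classical theorem, the estimator is in general not semiparametrically efficient, and the comparison is asymptotic at each fixed law. When $\tau<\infty$ and (A4) fails, we have proved the bound on the loss but not a normal limit. Finite-sample performance remains to be studied.

## Appendix: Proofs

We use three standard consequences of (A1); see Berkes et al. (2003) and Francq and Zakoïan (2004, Section 4). They hold on a small closed ball $\mathcal B$ about $\vartheta_0$.

**Fact 1.** The functions $\ell_t$ are predictable, stationary, ergodic and twice continuously differentiable. The variable $M_t=\sup_{\mathcal B}(\|\dot\ell_t\|+\|\ddot\ell_t\|)$ has moments of all orders. In particular, $\max_{t\le n}M_t=o_P(n^\varepsilon)$ for every $\varepsilon>0$.

**Fact 2.** There are $\rho<1$ and a finite random variable $Z$ with $\sup_{\mathcal B}(|\hat\ell_t-\ell_t|+\|\dot{\hat\ell}_t-\dot\ell_t\|)\le Z\rho^t$ for all $t\ge1$. This follows from the corresponding bounds for $v_t$, since $\hat v_t(1,\vartheta)\ge1$ and $M_t=o(t)$ almost surely.

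**Fact 3.** The matrix $J$ is nonsingular. Equivalently, $\Sigma$ is nonsingular.

We also use two general tools. The *convexity lemma* (Pollard, 1991) states that random convex functions converging pointwise in probability to a finite deterministic function converge uniformly on compact sets. *Rosenthal's inequality* (Hall and Heyde, 1980, Theorem 2.12) states that, for martingale differences $\xi_t$ and $k\ge2$,
$$E\Big|\sum\xi_t\Big|^k\le C_k\Big[E\Big\{\sum E_{t-1}\xi_t^2\Big\}^{k/2}+\sum E|\xi_t|^k\Big],$$
where $E_{t-1}$ is expectation given the past.

**Idea of the proof of Theorem 2.1.** A rank dispersion is a mixture of quantile regression criteria; compare Gutenbrunner and Jurečková (1992). Our random scores enter only through the mixing weights, which are controlled in Lemmas A.1 and A.2. We expand each criterion separately, in the manner of Knight (1998), and integrate in Lemma A.5. All remainders are nonnegative, so a lower bound on the curvature needs no smoothness. Lemma A.6 removes the effects of the initial values and of the linearization.

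Let $s(u)=\{u(1-u)\}^{1/2}$. On the cell $((i-1)/n,i/n]$, define the step functions
$$\varphi^{(n)}=a_i,\qquad h^{(n)}=h_i,\qquad w^{(n)}=n\nu_i,\qquad s^{(n)}=s(i/n),$$
except that $h^{(n)}=w^{(n)}=0$ and $s^{(n)}=1$ on the last cell. Let $K^{(n)}(u)=\int_u^1\varphi^{(n)}$, so that $K^{(n)}(i/n)=k_i/n$. Since $\sum a_j=0$,
$$a_j=\sum_{i<n}\nu_i\{i/n-1(j\le i)\}.\tag{A.1}$$

**Lemma A.1.** *Let $h$ be as in Proposition 2.1, and let nonrandom weights $h_i\ge0$ satisfy $h^{(n)}\to h$ in $L^1$. Then $\varphi^{(n)}\to\varphi$ in $L^2$, and $w^{(n)}\to w$ in $L^1$ on compact subsets of $(0,1)$. If $h^{(n)}$ is also bounded in $L^{1+\delta}$, then $s^{(n)}w^{(n)}\to sw$ in $L^\gamma$ for some $\gamma\in(1,2)$ depending only on $\delta$.*

**Proof of Proposition 2.1 and Lemma A.1.** If $\varphi$ is a solution, then (2.10) gives $\int\varphi^2=\int Kw=\int h$. For two solutions, applying (2.10) in both orders gives
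$$2\int\varphi\tilde\varphi=\int\big(\tilde hK/\tilde K+h\tilde K/K\big)\ge2\int(h\tilde h)^{1/2}.$$
This proves (2.3) and uniqueness.

Now let $h^{(n)}\to h$ in $L^1$; the cell averages of $h$ are one such sequence. By (2.5), $\|\varphi^{(n)}\|_2^2\to\int h$. By Helly's theorem, every subsequence has a further subsequence along which $\varphi^{(n)}$ converges to a nondecreasing $\varphi\in L^2$ at its continuity points, and hence in $L^1$. Then $\int\varphi=0$, and $K^{(n)}$ converges uniformly to the concave function $K=\int_\cdot^1\varphi$. At continuity points $u<v$,
$$\int_u^vw^{(n)}\to\varphi(v)-\varphi(u).$$
Since $h^{(n)}\le\|K^{(n)}\|_\infty w^{(n)}$, the limit $K$ is not identically zero. It is therefore positive on $(0,1)$. Consequently
$$w^{(n)}(u)=h^{(n)}(u)/K^{(n)}(\lceil nu\rceil/n)\to h(u)/K(u)$$
locally in $L^1$. Thus $\varphi$ is locally absolutely continuous and solves (1.2). Uniqueness gives convergence of the whole sequence, and convergence of the norms gives convergence in $L^2$.

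For the last assertion, let $i\le n/2$, $u_i=i/n$ and $T_i=n^{-1}\sum_{j\le i}u_jh_j$. Concavity gives $k_j\le2k_i$ for $j\le i$. By (A.1),
$$k_i=\sum_j\nu_j\{\min(i,j)-ij/n\}\ge\frac12\sum_{j\le i}\frac{jh_j}{k_j}\ge\frac{n^2T_i}{4k_i}.$$
Let $\lambda=1/2+\varepsilon$. If $h_i=0$, then $\nu_i=0$. If $h_i>0$, then
$$s(u_i)\,n\nu_i\le2u_i^{1/2}h_iT_i^{-1/2}=2\big(u_ih_iT_i^{-1/(2\lambda)}\big)^\lambda\,h_i^{1-\lambda}\,u_i^{-\varepsilon}.$$
The averages $n^{-1}\sum h_i^{1+\delta}$ and $n^{-1}\sum u_i^{-1/2}$ are bounded. So is
$$n^{-1}\sum u_ih_iT_i^{-1/(2\lambda)}\le\int_0^{\|h^{(n)}\|_1}x^{-1/(2\lambda)}\,dx .$$
The indices $i>n/2$ are treated symmetrically. By Hölder's inequality, $s^{(n)}w^{(n)}$ is bounded in $L^{\gamma_0}$, where
$$1/\gamma_0=\lambda+(1-\lambda)/(1+\delta)+2\varepsilon .$$
For small $\varepsilon$ we have $\gamma_0>1$. Since $s^{(n)}w^{(n)}\to sw$ in measure, the convergence holds in $L^\gamma$ for $1<\gamma<\gamma_0$. ∎

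From here on, (A1)–(A3) are in force and $t_n=\lceil\log^2n\rceil$.

**Lemma A.2.** *Let $\tilde\vartheta_n$ be any root-$n$ consistent estimator. Then $m_n(\tilde\vartheta_n)\to m_0$ in probability. If $E\psi^2(Y)<\infty$, then*
$$\sqrt n\{m_n(\tilde\vartheta_n)-m_0+\mu'(\tilde\vartheta_n-\vartheta_0)\}=\kappa^{-1}n^{-1/2}\sum\psi(Y_t)+o_P(1).\tag{A.2}$$
*Moreover, all conclusions of Lemma A.1 hold in probability for $h_i=\dot\psi(\bar Y_{(i)})$.*

**Proof.** Put $\eta_t=\ell_t(\vartheta_0)-\hat\ell_t(\tilde\vartheta_n)$. By Facts 1 and 2, with probability tending to one,
$$|\eta_t+d_t'(\tilde\vartheta_n-\vartheta_0)|\le Z\rho^t+M_t\|\tilde\vartheta_n-\vartheta_0\|^2 .\tag{A.3}$$
In particular,
$$\max_{t\le n}|\eta_t|=O_P(1),\qquad\max_{t_n<t\le n}|\eta_t|=o_P(1).\tag{A.4}$$
The envelope condition in (A2) now gives $n^{-1}\sum\psi(Y_t+\eta_t-x)\to E\psi(Y-x)$ for each $x$. Both sides are continuous and nonincreasing in $x$. The limit vanishes at zero and has derivative $-\kappa$ there. Hence a root exists with probability tending to one, and $x_n=m_n(\tilde\vartheta_n)-m_0\to0$.

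The root satisfies
$$0=\sum\psi(Y_t)+\sum p_t(\eta_t-x_n),\qquad p_t=\int_0^1\dot\psi\{Y_t+y(\eta_t-x_n)\}\,dy .$$
By (A2), $E\sup_{|x|<\varepsilon}|\dot\psi(Y+x)-\dot\psi(Y)|\to0$ as $\varepsilon\to0$. Together with (A.4) and the independence of $Y_t$ and $d_t$, this gives
$$n^{-1}\sum|p_t-\dot\psi(Y_t)|(1+\|d_t\|)\to0 .$$
So $n^{-1}\sum p_t\to\kappa$ and $n^{-1}\sum p_td_t\to\kappa\mu$. The error in (A.3) contributes $O_P(1)$ to $\sum p_t\eta_t$, and (A.2) follows.

Finally, the differences $\bar Y_t-Y_t$ also satisfy (A.4). Hence $\bar Y_{(\lceil nu\rceil)}\to Q(u)$ and $h^{(n)}(u)\to h(u)$ in probability for almost every $u$. By (A2), $\|h^{(n)}\|_{1+\delta}=O_P(1)$. Therefore $h^{(n)}\to h$ in $L^{1+\delta/2}$ in probability. Apply Lemma A.1 along almost surely convergent subsequences. ∎

Let $R_t$ be the rank of $U_t$, and put $z_t(b)=Y_t-b'd_t/\sqrt n$. For $i<n$, define
$$S_{ni}=n^{-1/2}\sum_t\{i/n-1(R_t\le i)\}(d_t-\mu),\qquad\Delta_{ni}(b)=\sum_{R_t\le i}z_t(b)-\min_{|A|=i}\sum_{t\in A}z_t(b),$$
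and set both to zero for $i=n$. Each $\Delta_{ni}$ is convex and nonnegative, and vanishes at zero. By (A.1),
$$D\{z(b)\}-D\{z(0)\}=-b'S_n+\Delta_n(b),\tag{A.5}$$
where
$$S_n=\int_0^1w^{(n)}(u)S_{n,\lceil nu\rceil}\,du,\qquad\Delta_n(b)=\int_0^1w^{(n)}(u)\Delta_{n,\lceil nu\rceil}(b)\,du .$$
Put also $W_n(u)=n^{-1/2}\sum_t\{u-1(U_t\le u)\}(d_t-\mu)$.

**Lemma A.3.** *Fix $u\in(0,1)$ and let $i=\lceil nu\rceil$. Then $S_{ni}-W_n(u)=o_P(1)$. If $\dot Q(u)$ exists in $(0,\infty)$, then*
$$\Delta_{ni}(b)=\|b\|_\Sigma^2/\{2\dot Q(u)\}+u_P(1).$$
*This remains true if $Q$ is replaced by another nondecreasing function, with the same $U_t$ and $d_t$.*

**Proof.** Fix $b$. Put $c_t=b'(d_t-\mu)$, $\zeta_t=\sqrt n(U_t-u)$ and $\zeta^*=\sqrt n(U_{(i)}-u)=O_P(1)$. If $E\chi^2(c_1)<\infty$, then
$$n^{-1/2}\sum_t\chi(c_t)1(x_1<\zeta_t\le x_2)=(x_2-x_1)E\chi(c_1)+o_P(1),\tag{A.6}$$
uniformly over bounded $x_1\le x_2$. Indeed, for fixed endpoints the compensator converges by the ergodic theorem, and the martingale part has variance $O(n^{-1/2})$. Uniformity follows by monotonicity, after splitting $\chi$ into its positive and negative parts. Since $Ec_1=0$, the choice $\chi(c)=c$ proves the first assertion.

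The sum of the $i$ smallest coordinates of $z$ equals $\max_m\{im-\sum_t(m-z_t)_+\}$. With $g_t=\sqrt n|Y_t-Y_{(i)}|$, it follows that $\Delta_{ni}(b)=\min_xG_n(x)$, where
$$G_n(x)=n^{-1/2}\sum_{R_t>i}(c_t-x-g_t)_++n^{-1/2}\sum_{R_t\le i}(x-c_t-g_t)_+ .\tag{A.7}$$
Write $\dot Q$ for $\dot Q(u)$. We claim that $G_n(x)\to E(c_1-x)^2/(2\dot Q)$ in probability for each $x$.

First consider the terms with $|c_t-x|\le M$. Their contribution to the first sum is
$$\int_0^Mn^{-1/2}\#\{t:R_t>i,\ g_t\le y<c_t-x\le M\}\,dy .$$
Since $Q$ is monotone and differentiable at $u$, the conditions $R_t>i$ and $g_t\le y$ say that $\zeta_t$ lies in an interval from $\zeta^*$ to $\zeta^*+y/\dot Q+o_P(1)$. By (A.6), the integrand converges to $(y/\dot Q)P(y<c_1-x\le M)$. It is bounded by $M/\dot Q+o_P(1)$, uniformly in $y$. The integral therefore converges to $E\{(c_1-x)^2;0<c_1-x\le M\}/(2\dot Q)$. The second sum is treated symmetrically.

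Next consider the terms with $|c_t-x|>M$. The event $\sqrt n|Y_{(i)}-Q(u)|\le M$ has limiting probability close to one when $M$ is large. On this event, a nonzero term requires $\sqrt n|Y_t-Q(u)|\le2|c_t-x|$. We have $\max_t|c_t|=o_P(\sqrt n)$, and $|v-u|\le2|Q(v)-Q(u)|/\dot Q$ whenever $|Q(v)-Q(u)|$ is small. So, with probability tending to one, every such term has $|\zeta_t|\le4|c_t-x|/\dot Q$. Moreover,
$$E\,n^{-1/2}\sum_t|c_t-x|\,1\{|c_t-x|>M,\ |\zeta_t|\le4|c_t-x|/\dot Q\}\le\frac8{\dot Q}E\{(c_1-x)^2;|c_1-x|>M\}.$$
Letting $M\to\infty$ proves the claim.

The limit of $G_n$ has its unique minimum at $x=0$. The convexity lemma, applied first in $x$ and then in $b$, completes the proof. ∎

**Lemma A.4.** *For every $k\ge2$, $E\|S_{ni}\|^k\le C_ks(i/n)^k$ uniformly in $1\le i<n$. Under (A4), the same bound holds for $E\Delta_{ni}(b)^k$ for each fixed $b$.*

**Proof.** Let $u=i/n$, $\lambda=s(u)/\sqrt n$ and $\zeta=|U_{(i)}-u|/\lambda$, and keep $c_t=b'(d_t-\mu)$. Note that $n\lambda\ge2^{-1/2}$. Bernstein's inequality for the binomial law gives $P(\zeta>x)\le2\exp\{-x^2/(2+4x)\}$, so each moment of $\zeta$ is uniformly bounded. Put
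$$B_t=(1+|c_t|)^5(1+|U_t-u|/\lambda)^{-2}.$$
Then $E_{t-1}B_t^k\le2\lambda(1+|c_t|)^{5k}$ for $k\ge1$. Minkowski's inequality for the compensator and Rosenthal's inequality for the martingale part give $E(\sum B_t)^k\le C_k(n\lambda)^k$. By the Cauchy–Schwarz inequality,
$$B=(1+\zeta)^2n^{-1/2}\sum B_t\quad\text{satisfies}\quad EB^k\le C_ks(u)^k .$$

Rosenthal's inequality also gives $E|b'W_n(u)|^k\le C_ks(u)^k$. Since
$$|b'S_{ni}-b'W_n(u)|\le n^{-1/2}\sum|c_t|1(|U_t-u|\le\lambda\zeta)\le B,$$
the first assertion follows.

By (A.7) with $x=0$, we have $\Delta_{ni}(b)\le n^{-1/2}\sum|c_t|1(g_t\le|c_t|)$. Suppose that $g_t\le|c_t|$, and let $y=|U_t-U_{(i)}|$. Assumption (A4) gives $y\le Cn^{-1/2}|c_t|\{s^2(U_{(i)})+y\}^{1/2}$, and hence
$$y\le C\{n^{-1/2}|c_t|s(U_{(i)})+c_t^2/n\}.$$
Also $s^2(U_{(i)})\le s^2(u)(1+2\zeta)$ and $1/n\le2\lambda$. Therefore $|U_t-u|\le C\lambda(1+\zeta)(1+c_t^2)$. It follows that $\Delta_{ni}(b)\le CB$. ∎

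**Lemma A.5.** *Let $x>0$ and $0<\lambda<1$.*

*(i) $S_n=N_n+o_P(1)$.*

*(ii) If $\tau<\infty$, then $\inf_{\|b\|_\Sigma=x}\{\Delta_n(b)-\Delta_n(\lambda b)\}\ge\tau(1-\lambda^2)x^2/2-o_P(1)$.*

*(iii) If $\tau=\infty$, then $\inf_{\|b\|_\Sigma=x}\Delta_n(b)\to\infty$ in probability.*

*(iv) Under (A4), $\tau<\infty$ and $\Delta_n(b)=\tau\|b\|_\Sigma^2/2+u_P(1)$.*

**Proof.** (i) The function $sw$ is integrable by Lemmas A.1 and A.2. Hence $\varphi(v)=\int w(u)\{u-1(v\le u)\}\,du$, because both sides have derivative $w$ and mean zero. Thus $N_n=\int wW_n$, and
$$S_n-N_n=\int(s^{(n)}w^{(n)}-sw)\frac{S_{n,\lceil nu\rceil}}{s^{(n)}}\,du+\int sw\Big(\frac{S_{n,\lceil nu\rceil}}{s^{(n)}}-\frac{W_n}{s}\Big)du .$$
The first integral is $o_P(1)$ by Hölder's inequality and Lemmas A.2 and A.4. In the second, the bracket tends to zero in probability for each $u$, by Lemma A.3, and its second moments are bounded uniformly in $n$ and $u$. This integral therefore tends to zero in mean.

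(iv) Assumption (A4) gives $1/\dot Q\le Cs$ almost everywhere, so $\tau<\infty$. Repeat the argument for (i), with $\Delta_{n,\lceil nu\rceil}(b)$ in place of $S_{n,\lceil nu\rceil}$ and $\|b\|_\Sigma^2/(2\dot Q)$ in place of $W_n$. Then apply the convexity lemma.

(ii) Put
$$A_n(u)=\inf_{\|b\|_\Sigma=x}\{\Delta_{n,\lceil nu\rceil}(b)-\Delta_{n,\lceil nu\rceil}(\lambda b)\},$$
which is nonnegative by convexity. Since $\tau<\infty$, we have $\dot Q>0$ almost everywhere on $\{w>0\}$. There, Lemma A.3 gives $A_n\to A=(1-\lambda^2)x^2/(2\dot Q)$ in probability. The infimum in (ii) is at least
$$\int_{1/M}^{1-1/M}w^{(n)}\min(A_n,M),\quad\text{which converges in probability to}\quad\int_{1/M}^{1-1/M}w\min(A,M).$$
Let $M\to\infty$.

(iii) Replacing $Q(u)$ by $Q(u)+\varepsilon u$ cannot increase $\Delta_{ni}(b)$, because $\sum_{R_t\le i}U_t\le\sum_{t\in A}U_t$ whenever $|A|=i$. The argument for (ii), with $\lambda=0$, then shows that the infimum exceeds any number below $\frac12x^2\int w/(\dot Q+\varepsilon)$ with probability tending to one. Let $\varepsilon\to0$. ∎

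**Lemma A.6.** *Let $\mathcal L_n(b)=L_n(\vartheta_0+b/\sqrt n)-L_n(\vartheta_0)$. If $\tau<\infty$, then*
$$\mathcal L_n(b)=-b'N_n+\Delta_n(b)+u_P(1).$$
*If $\tau=\infty$, the same holds with an error that is $O_P(1)$ uniformly over bounded sets.*

**Proof.** Put $\xi_t=\ell_t(\vartheta_0)-\hat\ell_t(\bar\vartheta_n)-(\vartheta_0-\bar\vartheta_n)'\bar d_t$. Since $D$ is invariant under common shifts,
$$L_n(\vartheta_0+b/\sqrt n)=D\{z(b)+r(b)+e\},$$
where
$$e_t=\xi_t1(t\le t_n),\qquad r_t(b)=\xi_t1(t>t_n)-b'(\bar d_t-d_t)/\sqrt n .$$
By Facts 1 and 2, with probability tending to one,
$$|\xi_t|\le2Z\rho^t+M_t\|\bar\vartheta_n-\vartheta_0\|^2,\qquad\|\bar d_t-d_t\|\le Z\rho^t+M_t\|\bar\vartheta_n-\vartheta_0\| .$$
Hence $\sum_tr_t^2(b)=O_P(1/n)$ uniformly over bounded sets.

*Step 1: removal of $e$.* Let $o_1\le\dots\le o_{n-1}$ be the coordinates of a vector $z$ other than $z_t$. The sum of the $i$ smallest coordinates of $z$ is $o_1+\dots+o_{i-1}+\min(z_t,o_i)$. Only the last term depends on $z_t$, and it is 1-Lipschitz in the supremum norm. Changing one coordinate at a time and using (A.1), we obtain, for all $z$ and $y$,
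$$|D(z+y+e)-D(z+e)-D(z+y)+D(z)|\le2t_n\|y\|_\infty\sum\nu_i .$$
We apply this with $z=z(0)+r(0)$ and $y_t=-b'\bar d_t/\sqrt n$. Then $\|y\|_\infty=O_P(n^{\varepsilon-1/2})$ for every $\varepsilon>0$. If $\gamma^*>2$ is the exponent conjugate to $\gamma$, then
$$\sum\nu_i=\int w^{(n)}\le\|s^{(n)}w^{(n)}\|_\gamma\,\|1/s^{(n)}\|_{\gamma^*}=O_P(n^{1/2-1/\gamma^*}).$$
Consequently $\mathcal L_n(b)=D\{z(b)+r(b)\}-D\{z(0)+r(0)\}+u_P(1)$.

*Step 2: a bound for the effect of $r$.* We have $D(z)=\max_\pi\sum a_{\pi(t)}z_t$, and the maximum over permutations is attained at any ranking of $z$. If $\pi_0$ ranks $z$ and $\pi_1$ ranks $z+r$, then
$$\sum a_{\pi_0(t)}r_t\le D(z+r)-D(z)\le\sum a_{\pi_1(t)}r_t .\tag{A.8}$$
Both bounds are $O_P(1)$, since $\sum a_i^2=O_P(n)$. With (A.5) and Lemma A.5(i), this settles the case $\tau=\infty$.

*Step 3: the case $\tau<\infty$.* Now $\varphi$ is constant on every interval on which $Q$ is constant. Let $\varphi_M$ be $\varphi$ truncated at $\pm M$ and extended continuously to $[0,1]$. Then $\varphi_M\circ F$ is uniformly continuous, and $\varphi_M\{F(Y_t)\}=\varphi_M(U_t)$.

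Let $F_n$ be the empirical distribution function of the $Y_t$. If $\pi$ ranks a vector within supremum distance $\varepsilon$ of $(Y_t)$, then
$$F_n(Y_t-3\varepsilon)\le\pi(t)/n\le F_n(Y_t+3\varepsilon).$$
Both $z(b)$ and $z(b)+r(b)$ are within distance $u_P(1)$ of $(Y_t)$. By the Glivenko–Cantelli theorem, their rankings satisfy $\max_t|\varphi_M\{\pi(t)/n\}-\varphi_M(U_t)|=u_P(1)$. Moreover, the averages
$$n^{-1}\sum\{a_i-\varphi_M(i/n)\}^2\quad\text{and}\quad n^{-1}\sum\{\varphi(U_t)-\varphi_M(U_t)\}^2$$
both converge to $\|\varphi-\varphi_M\|_2^2$. Letting $M\to\infty$ gives $n^{-1}\sum\{a_{\pi(t)}-\varphi(U_t)\}^2=u_P(1)$. By (A.8),
$$D\{z(b)+r(b)\}-D\{z(b)\}=\sum\varphi(U_t)r_t(b)+u_P(1).$$

The sum on the right depends on $b$ only through $-b'n^{-1/2}\sum\varphi(U_t)(\bar d_t-d_t)$. By Fact 2 and the fundamental theorem of calculus,
$$\Big\|n^{-1/2}\sum\varphi(U_t)(\bar d_t-d_t)\Big\|\le\sqrt n\|\bar\vartheta_n-\vartheta_0\|\sup_{\vartheta\in\mathcal B}\Big\|n^{-1}\sum\varphi(U_t)\ddot\ell_t(\vartheta)\Big\|+o_P(1).$$
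The summands have mean zero, so the supremum tends to zero by the ergodic theorem in $C(\mathcal B)$. Equation (A.5) and Lemma A.5(i) complete the proof. ∎

**Proof of Theorem 2.1.** The vector $\hat b=\sqrt n(\hat\vartheta_n-\vartheta_0)$ minimizes the convex function $\mathcal L_n$.

If $\tau=\infty$, Lemmas A.5(iii) and A.6 show that $\mathcal L_n$ is positive on any given sphere about zero, with probability tending to one. Since $\mathcal L_n(0)=0$, we get $\hat b=o_P(1)$.

Let $\tau<\infty$ and put $\Xi_n=\|\Sigma^{-1}N_n\|_\Sigma$. By Lemmas A.5(ii) and A.6, uniformly on the sphere $\|b\|_\Sigma=x$,
$$\mathcal L_n(b)-\mathcal L_n(\lambda b)\ge(1-\lambda)x\{\tau x(1+\lambda)/2-\Xi_n\}-o_P(1).$$
On the event $\Xi_n\le\tau\lambda x$, the right side is at least $\tau x^2(1-\lambda)^2/2-o_P(1)$. When it is positive, convexity along rays puts every minimizer inside the sphere. Thus
$$P(\Xi_n\le\tau x_1,\ \|\hat b\|_\Sigma\ge x_2)\to0\qquad\text{whenever }0<x_1<x_2 .$$
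Apply this with $(x_1,x_2)=(j\varepsilon,(j+1)\varepsilon)$ for finitely many $j\ge1$. Since $\Xi_n$ is tight, $P(\|\hat b\|_\Sigma>\Xi_n/\tau+2\varepsilon)\to0$. This proves (i).

Under (A4), Lemmas A.5(iv) and A.6 give
$$\mathcal L_n(b)=-b'N_n+\tau\|b\|_\Sigma^2/2+u_P(1).\tag{A.9}$$
Both $\hat b$ and $b^*=\tau^{-1}\Sigma^{-1}N_n$ are $O_P(1)$. Therefore
$$0\ge\mathcal L_n(\hat b)-\mathcal L_n(b^*)=\tau\|\hat b-b^*\|_\Sigma^2/2+o_P(1),$$
which proves (ii). ∎

**Proof of Theorem 2.2.** By Theorem 2.1, Lemma A.2 applies to $\hat\vartheta_n$. This gives consistency.

Let $A$ be the Jacobian of the map $(\log\omega,\vartheta)\mapsto\theta$ at $(m_0,\vartheta_0)$. Let $e_1$ be the first unit vector, and let $B$ be the matrix with first row $-\mu'$ followed by the identity matrix of order $p+q$. Since $\log v_t(\theta)=\log\omega+\ell_t(\vartheta)$,
$$Ae_1=\theta^\circ,\qquad A'JA=\begin{pmatrix}1&\mu'\\ \mu&\Sigma+\mu\mu'\end{pmatrix},\qquad(A'JA)^{-1}=e_1e_1'+B\Sigma^{-1}B' .$$
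In particular, $J^{-1}-\theta^\circ\theta^{\circ\prime}=AB\Sigma^{-1}B'A'$ is positive semidefinite of rank $p+q$.

Put $N_n^\circ=\kappa^{-1}n^{-1/2}\sum\psi(Y_t)$. By (A.2) and the delta method,
$$\sqrt n(\hat\theta_n-\theta_\psi)=A(e_1N_n^\circ+B\hat b)+o_P(1).$$
The loss therefore equals $(N_n^\circ)^2+\|\hat b\|_\Sigma^2+o_P(1)$. By the martingale central limit theorem, $(N_n^\circ,N_n)$ is asymptotically normal, with variances $V_\psi$ and $\kappa\Sigma$. The cross-covariance vanishes because $E(d_t-\mu)=0$. Both assertions now follow from Theorem 2.1. ∎

**Proof of the equality statement in Theorem 2.3.** First note that $V_\psi>0$ under (A2). Otherwise $Y$ would be concentrated on the zero set of $\psi$. This interval would contain a point where $\psi$ has a positive derivative, and so would be a single point.

Suppose that $V_R=V_\psi$. By (2.9), $r_\psi=1$, so $\varphi=\sqrt a\,\psi\circ Q$ almost everywhere for some $a>0$. The identity holds everywhere, because $\varphi$ is continuous and $\psi\circ Q$ is monotone. Thus $Q=\psi^{-1}(\varphi/\sqrt a)$ is locally absolutely continuous, and (1.2) gives $\dot Q=1/(\sqrt aK)$.

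Consequently $Y$ has the density $f=\sqrt aK(F)$ on the interval $(Q(0+),Q(1-))$. There $\dot f/f=-\sqrt a\,\varphi(F)=-a\psi$, so $f$ is proportional to $e^{-a\Lambda}$. Since $f$ tends to zero at both ends of the interval, the interval is the whole line.

Conversely, suppose that $f$ is proportional to $e^{-a\Lambda}$. Then $\varphi=\sqrt a\,\psi\circ Q$ has $K=f(Q)/\sqrt a$ and solves (1.2). Hence $\kappa=aE\psi^2(Y)$ and $\tau=\sqrt a\,\kappa$, so that $V_R=1/(a\kappa)=V_\psi$. ∎

**Proof of Proposition 2.2.** The density $g$ is proportional to $|x|^{2a-1}e^{-ax^2}$, so the derivative of $xg(x)$ is $2a(1-x^2)g(x)$. Integration by parts gives $\int xg\,dH=2a\operatorname{Cov}\{H(\epsilon),\epsilon^2\}$. Since $\operatorname{Var}\epsilon^2=1/a$,
$$V(H)=(E\epsilon^4-1)/\operatorname{Corr}^2\{H(\epsilon),\epsilon^2\}.$$
The strict inequality can therefore fail only if $H(x)=Ax^2+B$ almost everywhere, with $A\ne0$.

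In the first class, letting $x\to0$ gives $B=0$. Then $\phi$ is proportional to the quantile function of $\epsilon$, and so determines the kurtosis $1+1/a$. In the second class, $\phi$ is an increasing affine function of the quantile function of $\epsilon^2$, and so determines the skewness $2/\sqrt a$. In both cases at most one value of $a$ is possible. ∎

**Proof of Corollary 3.1.** Facts 1 and 2 and Lemma A.2 give $\hat\Sigma\to\Sigma$ and $\hat\kappa\to\kappa$.

For (i), (A2) with $\delta=1$ and the bounds (A.4) for $\bar Y_t-Y_t$ give $n^{-1}\sum\{\psi(\bar Y_t)-\psi(Y_t)\}^2\to0$. Sorting does not increase Euclidean distance, and the empirical quantile function of the $\psi(Y_t)$ converges to $\psi\circ Q$ in $L^2$. Since $\varphi^{(n)}\to\varphi$ in $L^2$, we get $\hat V\to\Gamma^2/\kappa^3$. This limit is positive by (2.10), and it is at least $V_R$ by (2.9). Now apply Theorem 2.1(i).

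Part (ii) follows by taking second differences in (A.9). ∎
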